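# Deep thermalization before and after the Heisenberg time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How random must the eigenvectors of a Hamiltonian be for it to thermalize deeply? We keep the spectrum of an $N$-dimensional Gaussian Unitary Ensemble (GUE) matrix and assume only that the eigenbasis is a unitary design, possibly correlated with the spectrum. For an unmeasured subsystem of fixed size, the guarantee that follows changes sharply at the Heisenberg time $t\asymp N$. Before that time, no design order is enough. For every $m$ and every large enough subsystem, we construct an exact $m$-design eigenbasis for which a product state has a projected moment of order $\mathcal O(m)$ at nearly maximal expected distance from Haar, at every time $t\le cN$. If the eigenbasis must be independent of the spectrum, the failure lasts until $t\sim N/\sqrt{\log N}$. This disproves a recent replica prediction. After the Heisenberg time, a 4-design is enough: every fixed projected moment is close to Haar at most times in any window of length $T\gg N$. A 3-design can fail forever. The positive result comes from a stronger one: a typical GUE spectrum produces the generalized Scrooge ensemble within such windows, simultaneously for all eigenbases and initial states obeying one delocalization bound.

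---

Measuring most of a many-body system leaves the rest in a pure state that depends on the outcome. The resulting distribution is the *projected ensemble*. When its higher moments become universal, the system is said to thermalize deeply [1–3]. Without conservation laws the universal distribution is the Haar measure, so deep thermalization is both a refinement of ordinary equilibration and a source of state designs.

Ghosh, Mirani, Quek and Xu [4] compared two ways of producing this randomness. Projection turns an accurate global $2k$-design into an approximate $k$-design (see also [5]), and they showed that the factor of two is necessary. In contrast, GUE evolution gives a Haar projected ensemble at certain constant times, the zeros of $J_1(2t)/t$.

The second result rests on Haar-random eigenvectors, as does later work relating projected ensembles to spectral form factors [6]. Ref. [4] proposed that a 4-design eigenbasis would do as well, for every $k$. The argument continues the number of replicas to a small value, a step about which its authors express caution. This leads to our question:

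> *If the eigenbasis of a Hamiltonian is only a design, must it thermalize deeply, and by what time?*

We show that **with a GUE spectrum, four is exactly the design order required, but the worst-case time is the Heisenberg time and not a constant.** The Heisenberg time is the inverse level spacing, which is of order $N$ here.

*Before the Heisenberg time, no design order suffices.* For every $m$ we build an exact $m$-design eigenbasis under which deep thermalization fails almost maximally up to time $cN$. The constant $c$ does not depend on $m$. Taking $m=4$ gives a counterexample to part 2 of Theorem 4 in [4]. The results of [4] on Haar eigenbases and on the $2k\to k$ law are unaffected.

*After the Heisenberg time, every delocalized eigenbasis reaches its equilibrium ensemble.* The closest earlier result is due to Mark et al. [7]. They identified the late-time projected ensemble as the *generalized Scrooge ensemble*, assuming that the spectrum has no resonances. Mok et al. [5] gave a rigorous treatment in terms of Scrooge designs.

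Both works pass through the long-time limit of the *temporal ensemble*, the set of global states visited by the dynamics. That route is slow. A window of length $T$ occupies only about $T$ dimensions of the $2k$-copy space, so it cannot supply a global $2k$-design until $T\gtrsim N^{2k}$. Finite-time equilibration bounds such as [8] concern the first moment. We prove that $T\gg N$ suffices for every fixed $k$, even if the eigenbasis is chosen after seeing the spectrum.

*Four is the right design order.* For a 4-design eigenbasis, the equilibrium ensemble is Haar. For a Clifford eigenbasis, which is a 3-design [9], with constant probability the projected ensemble never comes close to a 2-design.

**Our setup** — The system consists of $n_A\ge1$ unmeasured and $n_B\ge1$ measured qubits, with dimensions $N_A,N_B$ and $N=N_AN_B$. We consider
$$H=\sum_{j=1}^N E_j|u_j\rangle\langle u_j|,\qquad |u_j\rangle=U|j\rangle,\qquad |\Phi(t)\rangle=e^{-iHt}|\phi\rangle .$$
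The spectrum $E=(E_1\le\dots\le E_N)$ is that of a GUE matrix $G$ with density proportional to $e^{-N\operatorname{tr}G^2/2}$. For a state $\Phi$ and $z\in\{0,1\}^{n_B}$, put
$$|\tilde\Phi_z\rangle=(\mathbb I_A\otimes\langle z|)|\Phi\rangle,\qquad q_z=\langle\tilde\Phi_z|\tilde\Phi_z\rangle,\qquad|\Phi_z\rangle=|\tilde\Phi_z\rangle/\sqrt{q_z}.$$
The $k$-th projected moment and its distance from Haar are
$$\rho^{(k)}(\Phi)=\sum_zq_z\big(|\Phi_z\rangle\langle\Phi_z|\big)^{\otimes k},\qquad \delta_k(\Phi)=\big\|\rho^{(k)}(\Phi)-\rho^{(k)}_{\rm Haar}\big\|_1\in[0,2].$$
Taking partial traces shows that $\delta_k$ is nondecreasing in $k$.

We write $\langle\cdot\rangle_I$ for the average over $t$ in an interval $I$. All averages over time or over $H$ are taken *outside* the trace norm, so our statements concern individual states.

A random $U$ is an *$m$-design with relative error $\eta$* if $\mathbb E|Q(U)|^2$ is within a factor $1\pm\eta$ of its Haar value for every homogeneous polynomial $Q$ of degree at most $m$ in the entries of $U$. This is the usual definition, written in terms of Choi operators. The design is *exact* if $\eta=0$.

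**No design order suffices before the Heisenberg time** — Our first result limits what design eigenbases can guarantee.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $m\ge2$, $k\ge Cm$ and $N_B\ge C$. Let $N_A$ exceed a constant depending on $\varepsilon$ and $m$, and let $|\phi\rangle=|0\cdots0\rangle$.*

1. *There is a random $U$ which, conditionally on $E$, is an exact $m$-design, and for which*
$$\mathbb E\,\delta_k(\Phi(t))\ge2-\varepsilon\qquad\text{for every }t\in[0,cN].$$
2. *There is an exact $m$-design $U$, independent of $E$, for which the same bound holds for every $t\in[0,c'N/\sqrt{\log N}]$, where $c'=c'(\varepsilon,m)>0$.*

For large $N$, both intervals contain any given zero of $J_1(2t)/t$.

The proof is in Section C of the Supplemental Materials (SM). Up to time $cN$, the trajectory explores a small fraction of Hilbert space. We find a short orthonormal list of vectors such that the evolving state always has constant overlap with one of them.

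We then build $U$ one column at a time, following the subgroup algorithm [10]; inductive constructions of exact designs also appear in [11]. Each column comes from a state $m$-design whose conditional states lie in one small finite set $\Xi$. Altering a Haar vector block by block in this way is an idea of [4]. Early columns are barely disturbed by the orthogonality constraints, and we assign them to our list. The projected states then have constant overlap with elements of $\Xi$, which Haar states almost never do.

**Every delocalized eigenbasis equilibrates after the Heisenberg time** — Our second result needs no randomness in $U$. Let
$$\sigma=\sum_j|\langle u_j|\phi\rangle|^2\,|u_j\rangle\langle u_j|,\qquad \sigma_{zz'}=(\mathbb I_A\otimes\langle z|)\,\sigma\,(\mathbb I_A\otimes|z'\rangle).$$
The generalized Scrooge ensemble [7] has moments
$$\rho^{(k)}_{\rm GS}=\sum_z\mathbb E\,\frac{(|g_z\rangle\langle g_z|)^{\otimes k}}{\langle g_z|g_z\rangle^{k-1}},\qquad g_z\sim\mathcal{CN}(0,\sigma_{zz}).$$
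We measure localization by
$$\kappa(U,\phi)=NN_B\sum_j|\langle u_j|\phi\rangle|^4\sum_z\big\|(\mathbb I_A\otimes\langle z|)|u_j\rangle\big\|^4 .$$
This is of order one when $\phi$ is spread evenly over the eigenvectors and the eigenvectors are spread evenly over the outcomes.

**Theorem 2.** *Fix $N_A$, $k$, $\kappa_0$ and $\varepsilon>0$. There is a constant $K$ such that, whenever $N\ge K$ and $T\ge KN$, the spectrum has the following property with probability at least $1-\varepsilon$. For all $U$ and $\phi$ with $\kappa(U,\phi)\le\kappa_0$, and all intervals $I$ of length $T$,*
$$\Big\langle\big\|\rho^{(k)}(\Phi(t))-\rho^{(k)}_{\rm GS}\big\|_1\Big\rangle_I\le\varepsilon .$$

The proof is in SM D and E. Each amplitude is a trigonometric sum $\sum_ja_je^{-iE_jt}$, and we need it to be Gaussian in $t$, in the spirit of Salem and Zygmund [13]. At $T=KN$ the spectrum is full of unresolved resonances, and the coefficients may be chosen to exploit them.

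We therefore work with bounded test functions. By Plancherel's theorem, a bounded function of some of the phases correlates appreciably with only a set of frequencies of measure $\mathcal O(1/K)$. The chance that a given fraction of the other levels falls in this set is $K^{-\Omega(N)}$. For large $K$ this beats a union bound over all coefficients. Combining decoupling with an entropy bound in this way goes back to Bourgain [14]. The Stein–Tikhomirov method [15] then gives Gaussianity.

**A 4-design is sufficient, and a 3-design is not** — It remains to decide when $\rho^{(k)}_{\rm GS}$ is the Haar moment. The operator $\sigma$ has degree two in $U$ and in $\bar U$, so four moments control its variance, whatever $k$ may be.

**Theorem 3.** *Fix $N_A$ and $k$, and let $N_B\to\infty$ and $T/N\to\infty$. Let $U$ be a 4-design with relative error $\eta\to0$, with arbitrary dependence on $E$. Then for any deterministic initial states $\phi$,*
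$$\mathbb E\sup_{|I|=T}\big\langle\delta_k(\Phi(t))\big\rangle_I\longrightarrow0 .$$

**Theorem 4.** *Let $U$ be a uniformly random Clifford unitary and $|\phi\rangle=|0\cdots0\rangle$. With probability at least $2/9$, we have $\delta_2(\Phi(t))\ge2/3$ for every spectrum and every $t$.*

Both are proved in SM F. Together, Theorems 1 and 3 locate the threshold. Fix $m\ge4$, and fix $k$ and $N_A$ as in Theorem 1. The worst case of $\mathbb E\langle\delta_k\rangle_{[0,T]}$ over exact $m$-design eigenbases is at least $2-\varepsilon$ for $T\le cN$, and tends to zero when $T/N\to\infty$.

Theorem 3 also gives a provable instance of the design boosting sought in [4]. Suppose $N\ll T\ll N^2$ and $\|H\|\le3$, which holds with high probability. Throughout the window, $\Phi(t)^{\otimes2}$ is within $6s$ of one of $\lceil T/s\rceil$ fixed vectors. Their span has weight at least $1-36s^2$ in the second moment of the temporal ensemble, and at most $2\lceil T/s\rceil/N^2$ in that of Haar. So the temporal ensemble is asymptotically as far as possible from a 2-design, while most of its members project to approximate designs of every fixed order.

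**Discussion** — A design eigenbasis alone does not explain fast deep thermalization, since no fixed order rules out an exponentially long delay. It does determine the final ensemble, which is reached on the time scale needed to resolve individual levels. Level repulsion plays no role in this. The proofs of Theorems 2 and 3 also apply, with different constants, to i.i.d. levels with a bounded density.

Three questions remain open. Our constant $K$ is very large, and we have not treated $N_A$ growing with $N$. For eigenbases independent of the spectrum, our two bounds differ by a factor of order $\sqrt{\log N}$. Finally, our Hamiltonians are nonlocal, and it would be interesting to know whether the spectra of local Hamiltonians satisfy Lemma 10 below.

---

# Supplemental Materials

Throughout, $d=N_A$ and $|\cdot|$ is the Euclidean norm. Constants in $\mathcal O(\cdot)$ are absolute.

## A. Facts about projected moments

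For $F\in\mathbb C^d$, let $h(F)=(FF^\dagger)^{\otimes k}/|F|^{2k-2}$, with $h(0)=0$. Then $h(F)\ge0$, $\operatorname{tr}h(F)=|F|^2$ and $\rho^{(k)}(\Phi)=\sum_zh(\tilde\Phi_z)$.

**Lemma 5.** *For unit vectors $\Phi,\Phi'$, we have $|\delta_k(\Phi)-\delta_k(\Phi')|\le2k|\Phi-\Phi'|$. Moreover,*
$$\big\|\rho^{(k)}_{\rm GS}-\rho^{(k)}_{\rm Haar}\big\|_1\le2k\Big(\frac1N\sum_z\|N\sigma_{zz}-\mathbb I\|_2^2\Big)^{1/2}.\tag{A1}$$

*Proof.* Write $h=gg^\dagger$ with $g(F)=|F|\hat F^{\otimes k}$ and $\hat F=F/|F|$. Then
$$|g(F)-g(F')|^2=(|F|-|F'|)^2+|F||F'|\,|\hat F^{\otimes k}-\hat F'^{\otimes k}|^2\le k^2|F-F'|^2 .$$
Hence $\|h(F)-h(F')\|_1\le k|F-F'|(|F|+|F'|)$. Summing over $z$ and applying Cauchy–Schwarz gives the first claim.

For the second, take $F=\sigma_{zz}^{1/2}Y$ and $F'=N^{-1/2}Y$, with $Y$ a standard complex Gaussian vector. Note that $\sum_z\mathbb Eh(F')=\rho^{(k)}_{\rm Haar}$. Apply Cauchy–Schwarz in the same way, and use $|\sqrt x-1|\le|x-1|$. ∎

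## B. Facts about the GUE spectrum

The $s$-point correlation function of the GUE is $\det[\mathcal K(x_i,x_j)]_{i,j\le s}$, for a real positive semidefinite kernel $\mathcal K$ [16]. Its diagonal is
$$\mathcal K(x,x)=N\varrho(x)=\sqrt{N/2}\,\sum_{j<N}f_j\big(x\sqrt{N/2}\big)^2 .$$
Here the $f_j$ are the orthonormal Hermite functions and $\varrho$ is a probability density. By Hadamard's inequality, the correlation function is at most $\prod_iN\varrho(x_i)$.

For $b\in\mathbb C^N$, define $\|b\|_*=(N\sum_j|b_j|^4)^{1/4}$. Note that $|b|\le\|b\|_*$.

**Lemma 6.**

(a) *$\varrho(x)\le\frac65e^{-x^2/5}$.*

(b) *An event invariant under permuting the levels has GUE probability at most $e^N$ times its probability for i.i.d. levels of density $\varrho$.*

(c) *Let $\tau=T/N\ge1$ and $I=[-T/2,T/2]$. With probability at least $1-9/\sqrt\tau$, for all $b\in\mathbb C^N$ and $r\in\{1,2\}$,*
$$\Big\langle\Big|\sum_jb_je^{-irE_jt}\Big|^2\Big\rangle_I\le7|b|^2+7\tau^{-1/4}\|b\|_*^2\le16\|b\|_*^2.\tag{B1}$$

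(d) *Let $v$ be a uniform unit vector independent of $E$, and let $A(t)=\sum_j|v_j|^2e^{-iE_jt}$. For $0<\Delta\le1$ and $M\le N/2$,*
$$\mathbb E\sum_{|l|\le M}|A(l\Delta)|^2\le16/\Delta .$$

*Proof.* (a) Put $r=e^{-1/N}$. Mehler's formula gives
$$\sum_{j<N}f_j(y)^2\le e\sum_{j\ge0}r^jf_j(y)^2=\frac{e}{\sqrt{\pi(1-r^2)}}\exp\Big(-y^2\,\frac{1-r}{1+r}\Big).$$
By concavity, $1-r^2\ge(1-e^{-2})/N$ and $\frac{1-r}{1+r}=\tanh\frac1{2N}\ge\frac1N\tanh\frac12$. Now substitute $y=x\sqrt{N/2}$.

(b) In random order, the levels have joint density at most $(N^N/N!)\prod_i\varrho(x_i)$, and $N^N/N!\le e^N$.

(c) Let $n_j$ count the indices $l\ne j$ with $|E_l-E_j|\le1/T$. The bounds on the two- and three-point functions give
$$\mathbb E\sum_jn_j^2\le N\big(2.4/\tau+(2.4/\tau)^2\big)\le9N/\tau .$$
So $\sum_jn_j^2\le N/\sqrt\tau$ with the stated probability.

The function $w(t)=\big(\frac{\sin(t/2T)}{t/2T}\big)^2$ is at least $0.97$ on $I$ and has integral $2\pi T$. Its Fourier transform is supported in $[-1/T,1/T]$. Majorizing the indicator of $I$ by $w/0.97$ bounds the left side of (B1) by
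$$7\sum_{|E_j-E_l|\le1/T}|b_j||b_l|\le7\sum_j(1+n_j)|b_j|^2 .$$
Cauchy–Schwarz gives (B1).

(d) Let $\hat\varrho(t)=\int\varrho(x)e^{-ixt}dx$. The kernel $\mathcal K(x,y)^2$ is positive semidefinite, so $\mathbb E|\sum_je^{-iE_jt}|^2\le N+N^2|\hat\varrho(t)|^2$. Since $\mathbb E|v_j|^2|v_l|^2=\frac{1+\delta_{jl}}{N(N+1)}$, it follows that
$$\mathbb E|A(t)|^2\le|\hat\varrho(t)|^2+2/N .$$
By (a), the periodization of $\varrho$ with period $2\pi/\Delta$ is at most $2$. Parseval's identity then gives $\sum_{l\in\mathbb Z}|\hat\varrho(l\Delta)|^2\le4\pi/\Delta$. The total is at most $4\pi/\Delta+3\le16/\Delta$. ∎

We also use Corollary 4 of [17]: the expected squared 2-Wasserstein distance between the empirical GUE spectral measure and the semicircle law is $\mathcal O(\log N/N^2)$. For two independent ordered spectra, the triangle inequality gives
$$\frac1N\,\mathbb E\sum_j(E_j-E_j')^2=\mathcal O(\log N/N^2).\tag{B2}$$

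## C. Proof of Theorem 1

We say that two random vectors or matrices *match* if they give the same expectation to every polynomial of degree at most $m$ in the entries and at most $m$ in their conjugates.

### 1. A structured orthonormal basis

By Carathéodory's theorem, there is a weighted state $m$-design on $\mathbb C^d$ supported on a set $\Xi$ of at most $d^{2m}$ unit vectors. After a rotation, $|0\rangle\in\Xi$. A sample from this design, multiplied by a uniform phase, matches a uniform unit vector.

Order the computational basis so that each block $\mathbb C^d\otimes|z\rangle$ is consecutive. For $1\le l<N$, let $S_l$ be the span of the first $N-l$ basis vectors. It consists of full blocks and at most one partial block.

Define independent unit vectors $x_l\in S_l$ as follows. Draw a uniform unit vector in $S_l$. In each full block $z$, keep the norm and replace the direction by an independent design sample $\xi_z$ times an independent uniform phase. Conditioning on the norms and on the partial block shows that $x_l$ matches a uniform unit vector in $S_l$.

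Now set $\psi_0=\phi$. Given $\psi_0,\dots,\psi_{l-1}$, let $R_l$ be their orthogonal complement. Choose, measurably, a unitary $J_l:S_l\to R_l$ that is the identity on $S_l\cap R_l$. Set $\psi_l=J_lx_l$.

**Lemma 7.** *For each $l\ge0$, conditionally on the first $l$ steps, $(\psi_{l+1},\dots,\psi_{N-1})$ matches a Haar-random orthonormal basis of $R_{l+1}$.*

*Proof.* Let $V$ be a Haar unitary conditioned on $Ve_1=x$, and let $p,q\le m$. The law of $V$ is invariant under right multiplication by the stabilizer of $e_1$. So $\mathbb E[V^{\otimes p}\otimes\bar V^{\otimes q}]$ vanishes on the orthogonal complement of the tensors fixed by that stabilizer.

By Schur–Weyl duality, the fixed tensors are spanned by products of $e_1$, $\bar e_1$ and $\sum_ie_i\otimes\bar e_i$, placed in any admissible positions. On such a product, $V$ acts by replacing $e_1$ with $x$. Hence the expectation is a polynomial of degree at most $p$ in $x$ and $q$ in $\bar x$.

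Consequently, if $x$ matches a uniform vector, then $x$ followed by a Haar completion matches a Haar basis. Apply this conditionally to $\psi_{l+1},\psi_{l+2},\dots$ in turn. ∎

The next lemma shows that one sizeable coefficient on an early column is visible in most projected states.

**Lemma 8.** *Let $\alpha,\beta\in(0,\frac12]$, $\gamma\in(0,1]$ and $\theta=\alpha\gamma^2/16$. Let $(c_l)$ be a deterministic unit vector such that*
$$|c_0|^2\ge1-\alpha\qquad\text{or}\qquad|c_l|\ge\gamma\ \text{ for some }1\le l\le\beta N.\tag{C1}$$
*Put $\Phi=\sum_lc_l\psi_l$, and call $z$ bad if $\max_{\xi\in\Xi}|\langle\xi|\tilde\Phi_z\rangle|^2<\theta q_z$. Then*
$$\mathbb E\sum_{z\ \rm bad}q_z\le2\alpha+\mathcal O\Big(\frac{\beta+1/d+1/N_B}{\alpha\gamma^2}\Big).$$

*Proof.* Let $\Psi=\Phi-c_0\phi$, with blocks $\Psi_z\in\mathbb C^d$. By Lemma 7, $\Psi$ matches a uniformly oriented vector of norm at most one in $\phi^\perp$.

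For $z=0$ we have $\tilde\Phi_0=c_0|0\rangle+\Psi_0$ with $\Psi_0\perp|0\rangle$. If this outcome is bad, then $q_0\le2|\Psi_0|^2$, and the right side has mean at most $2/N_B$. For $z\ne0$ we have $\tilde\Phi_z=\Psi_z$. In the first case of (C1), these outcomes have total weight at most $\alpha$, and we are done.

Assume the second case. Since $m\ge2$,
$$\mathbb E\sum_{z\neq0}q_z^2\le\frac{N_B\,d(d+1)}{N(N-1)}\le\frac2{N_B}.$$
So the outcomes $z\neq0$ with $q_z>1/(\alpha N_B)$ have expected total weight at most $2\alpha$. Every other bad $z\ne0$ has weight at most $1/(\alpha N_B)$ and satisfies
$$\max_{\xi\in\Xi}|\langle\xi|\Psi_z\rangle|<\frac{\gamma}{4\sqrt{N_B}}.\tag{C2}$$
It suffices to show that the expected fraction of $z$ satisfying (C2) is $\mathcal O((\beta+1/d+1/N_B)/\gamma^2)$.

Write $x=x_l$. Let $P=\sum_z|\xi_z\rangle\langle\xi_z|\otimes|z\rangle\langle z|$, where $z$ runs over the full blocks of $S_l$ and the $\xi_z$ are the samples used for $x$. Decompose
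$$\Psi-c_lx=\Psi_<+c_l(\psi_l-x)+\Psi_>,\qquad\Psi_<=\sum_{0<i<l}c_i\psi_i,\quad\Psi_>=\sum_{i>l}c_i\psi_i .$$
We bound the three terms.

- The vector $\Psi_<$ is independent of $P$, and $\mathbb EP\le\mathbb I/d$. So $\mathbb E|P\Psi_<|^2\le1/d$.
- The map $J_l$ is independent of $x$ and fixes a subspace of codimension at most $l$ in $S_l$. So $\mathbb E|\psi_l-x|^2\le4l/(N-l)\le8\beta$.
- By Lemma 7, $\mathbb E|P\Psi_>|^2\le N_B/(N-l-1)\le4/d$.

Thus $\mathbb E|P(\Psi-c_lx)|^2=\mathcal O(\beta+1/d)$. By Markov's inequality, the full blocks with
$$|\langle\xi_z|(\Psi-c_lx)_z\rangle|>\frac{\gamma}{4\sqrt{N_B}}$$
make up an expected fraction $\mathcal O((\beta+1/d)/\gamma^2)$ of all blocks.

On a full block, $|\langle\xi_z|x_z\rangle|^2=|x_z|^2$. This has mean $d/(N-l)\ge1/N_B$ and relative variance at most $1/d$. Hence $|x_z|<1/(2\sqrt{N_B})$ with probability at most $2/d$. Finally, at most a fraction $\beta+1/N_B$ of the blocks are not full.

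Outside these three exceptional sets, the triangle inequality gives $|\langle\xi_z|\Psi_z\rangle|\ge\gamma/(4\sqrt{N_B})$, so (C2) fails. ∎

### 2. A basis that follows the trajectory

Let $v$ be a uniform unit vector independent of $E$, and let $v(t)=(e^{-iE_jt}v_j)_j$.

**Lemma 9.** *For each $\alpha\in(0,\frac12]$ there are $\Delta,\gamma\in(0,1]$ with the following property. For $1/N\le\beta\le\frac12$, there is an orthonormal basis $w_0=v,w_1,\dots,w_{N-1}$, depending only on $(E,v)$, such that with probability at least $1-\alpha$ the coefficients $c_l=\langle w_l|v(t)\rangle$ satisfy (C1) for all $t\in[0,\beta\Delta N/2]$.*

*Proof.* Let $M=\lfloor\beta N\rfloor$. For $1\le l\le M$, let $v_l'$ be the projection of $v(l\Delta)$ onto $v^\perp$. Let $\Gamma$ be the Gram matrix of these vectors. The polar decomposition gives orthonormal $w_1,\dots,w_M\in v^\perp$ with $\langle w_i|v_l'\rangle=(\Gamma^{1/2})_{il}$. Complete these and $w_0=v$ to a basis.

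Put $S=\sum_{|l|\le M}|A(l\Delta)|^2$. We have $\mathbb ES\le16/\Delta$ by Lemma 6(d), and $\mathbb E\sum_jE_j^2|v_j|^2=1$. So with probability at least $1-\alpha$,
$$S\le\frac{32}{\alpha\Delta}\qquad\text{and}\qquad|v(t)-v(t')|\le\sqrt{2/\alpha}\,|t-t'|\ \text{ for all }t,t'.$$

Since $\Gamma_{il}=A((l-i)\Delta)-\overline{A(i\Delta)}A(l\Delta)$, we have $(\Gamma^2)_{ll}\le4S$. Hölder's inequality for the spectral measure of $\Gamma$ gives the following bound, familiar from the pretty good measurement [12]:
$$(\Gamma^{1/2})_{ll}\ge\frac{\Gamma_{ll}^{3/2}}{\sqrt{(\Gamma^2)_{ll}}}\ge\frac{|v_l'|^3}{2\sqrt S}.$$

Given $t$, choose $1\le l\le M$ with $|t-l\Delta|\le\Delta$. Suppose that $|c_0|^2<1-\alpha$. For small $\Delta$, we then have $|v_l'|\ge\sqrt\alpha-\Delta\sqrt{2/\alpha}\ge\sqrt\alpha/2$. Therefore
$$|c_l|\ge\frac{\alpha^2\sqrt\Delta}{91}-\Delta\sqrt{2/\alpha}=:\gamma .$$
This is positive when $\Delta$ is small enough in terms of $\alpha$. ∎

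### 3. Completing the proof

Take $(\psi_l)$ independent of $(E,v)$, and set
$$U=\sum_l|\psi_l\rangle\langle w_l| .$$
By Lemma 7, given $(E,v)$, this matches a Haar unitary conditioned on $Uv=\phi$. Averaging over $v$ shows that $U$ is an exact $m$-design given $E$. Moreover, $\Phi(t)=Uv(t)=\sum_lc_l\psi_l$. So Lemma 8 applies conditionally on $(E,v)$, on the event of Lemma 9.

Let $k_0=\lceil4m/(\alpha\theta)\rceil$. Let $Q$ project onto the span of all product vectors in $(\mathbb C^d)^{\otimes k_0}$ that have the same $\xi\in\Xi$ in at least $2m+1$ factors. Its rank is at most $2^{k_0}d^{2m}d^{k_0-2m-1}$. Since $\rho^{(k_0)}_{\rm Haar}\le(k_0!/d^{k_0})\,\mathbb I$,
$$\operatorname{tr}Q\rho^{(k_0)}_{\rm Haar}\le2^{k_0}k_0!/d .$$

If $z$ is not bad and $q_z>0$, then $\Phi_z$ has fidelity at least $\theta$ with some $\xi\in\Xi$. Testing each copy against $\xi$ and using Chebyshev's inequality gives
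$$\langle\Phi_z^{\otimes k_0}|Q|\Phi_z^{\otimes k_0}\rangle\ge\Pr[\mathrm{Bin}(k_0,\theta)>2m]\ge1-\alpha .$$
Combining these bounds, for $0\le t\le\beta\Delta N/2$,
$$\tfrac12\,\mathbb E\,\delta_{k_0}(\Phi(t))\ge1-4\alpha-\mathcal O\Big(\frac{\beta+1/d+1/N_B}{\alpha\gamma^2}\Big)-\frac{2^{k_0}k_0!}d .$$

Choose $\alpha$ small in terms of $\varepsilon$, which fixes $\Delta$, $\gamma$ and $\theta$. Next choose $\beta$ and the lower bound on $N_B$, also in terms of $\varepsilon$ alone. Finally take $d$ large in terms of $\varepsilon$ and $m$. This gives $\mathbb E\delta_{k_0}\ge2-\varepsilon/2$ with $k_0\le Cm$. Monotonicity in $k$ proves part 1.

For part 2, build $U$ from $v$ and an independent copy $E'$ of the spectrum. Let $\Phi'(t)$ be the state evolved with the levels $E'$. By (B2),
$$\mathbb E|\Phi(t)-\Phi'(t)|^2\le t^2\,\mathbb E\sum_j|v_j|^2(E_j-E_j')^2=\mathcal O(t^2\log N/N^2).$$
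By Lemma 5, replacing $\Phi'$ with $\Phi$ changes $\mathbb E\delta_{k_0}$ by at most $\varepsilon/2$ if $c'$ is small enough. ∎

*Remark.* The supplement of [4] states its 4-design claim for $UDU^\dagger$ with $D$ traceless. The construction covers that case too. For any fixed unitary $D$, choose $w_1$ so that $Dv\in\operatorname{span}(v,w_1)$. Then (C1) holds with $\gamma=\sqrt\alpha$, and the same argument gives $\mathbb E\delta_k(UDU^\dagger\phi)\ge2-\varepsilon$.

## D. Gaussian amplitudes after the Heisenberg time

For $a\in\mathbb C^N$, write $y_a(t)=\operatorname{Re}\sum_ja_je^{-iE_jt}$.

**Lemma 10.** *For every $B,\varepsilon>0$ there is $K$ such that, if $N\ge K$ and $T\ge KN$, the following holds with probability at least $1-\varepsilon$. For all $a$ with $\|a\|_*\le B$ and all intervals $I$ of length $T$,*
$$\big|\langle e^{iy_a}\rangle_I-e^{-|a|^2/4}\big|\le\varepsilon .$$

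*Proof.* Translating $I$ only changes the phases of the $a_j$. So we fix $I=[-T/2,T/2]$ and drop the subscript. Put $\tau=T/N$ and $\|f\|=\langle|f|^2\rangle^{1/2}$. We use the event (B1), on which $\|y_b\|\le4\|b\|_*$ for all $b$.

*Step 1: truncation.* For $R\geq1$, let $\mathcal Q=\{a:|a_j|\le R/\sqrt N\text{ for all }j\}$. Given $a$ with $\|a\|_*\le B$, let $b$ consist of its coordinates exceeding $R/\sqrt N$ in modulus. Then $|b|^2\le B^4/R^2$, and (B1) gives
$$\|y_b\|^2\le7B^4/R^2+7\tau^{-1/4}B^2 .$$
Removing $b$ changes $\langle e^{iy_a}\rangle$ by at most $\|y_b\|$, and changes $e^{-|a|^2/4}$ by at most $|b|^2/4$. It therefore suffices to prove the lemma for $a\in\mathcal Q$, with $R$ fixed.

*Step 2: decoupling.* Fix $\zeta>0$. We claim that, with probability tending to one as $N,\tau\to\infty$,
$$|\langle y_b\,e^{iy_a}\rangle|\le\zeta\qquad\text{for all }a,b\in\mathcal Q\text{ with disjoint supports}.\tag{D1}$$

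Put $\nu=\zeta/(29R)$. Let $\mathcal N$ consist of the points of $\mathcal Q$ with coordinates in $\frac{\nu}{\sqrt N}(\mathbb Z+i\mathbb Z)$. Then $|\mathcal N|\le(2R/\nu+1)^{2N}$. For $a\in\mathcal N$, define
$$g_a(\omega)=\langle e^{iy_a(t)}e^{i\omega t}\rangle,\qquad\Lambda_a=\Big\{\omega:\max_\pm|g_a(\pm\omega)|>\frac\nu{\sqrt N}\Big\}.$$
Plancherel's theorem gives $\int|g_a|^2d\omega=2\pi/T$. So $\Lambda_a$ has Lebesgue measure at most $4\pi/(\tau\nu^2)$. This set depends only on the levels indexed by the support of $a$.

Suppose first that the levels are i.i.d. with density $\varrho$, and condition on those in the support of $a$. By Lemma 6(a), each other level falls in $\Lambda_a$ independently, with probability at most $16/(\tau\nu^2)$. For large $\tau$, the probability that at least $\nu^4N$ of them do so is at most $2^N(16/\tau\nu^2)^{\nu^4N}$.

The event that this happens for some $a\in\mathcal N$ is invariant under permuting the levels. By Lemma 6(b), its GUE probability is at most
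$$\Big[2e\,(2R/\nu+1)^2\,\big(16/\tau\nu^2\big)^{\nu^4}\Big]^N,$$
which is below $e^{-N}$ for large $\tau$. We exclude this event.

Now take $a,b$ as in (D1). Round the real and imaginary parts of $a$ toward zero to obtain $a'\in\mathcal N$. Its support is still disjoint from that of $b$, and $\|y_a-y_{a'}\|\le6\nu$. Write $b=b'+b''$, where $b''$ collects the indices with $E_j\in\Lambda_{a'}$. There are fewer than $\nu^4N$ of these, so $\|b''\|_*\le R\nu$. Therefore
$$|\langle y_be^{iy_a}\rangle|\le\frac{\nu}{\sqrt N}\sum_j|b_j'|+\|y_{b''}\|+\|y_b\|\,\|y_a-y_{a'}\|\le R\nu+4R\nu+24R\nu=\zeta .$$

*Step 3: a differential equation.* Fix $a\in\mathcal Q$, $s\in[0,1]$ and $p\in(0,1)$. Write $y=y_a=\sum_jy_j$, with $y_j=\operatorname{Re}(a_je^{-iE_jt})$. Let $J$ contain each index independently with probability $p$, and put $y_J=\sum_{j\in J}y_j$. Define
$$Z=\mathbb E_J\,e^{is(y-y_J)}=\prod_j\big(p+(1-p)e^{isy_j}\big),$$
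and let $Z_j$ be the same product without its $j$-th factor. Then $\mathbb E_J[y_Je^{is(y-y_J)}]=p\sum_jy_jZ_j$. Since (D1) applies to every $J$,
$$\Big|\Big\langle\sum_jy_jZ_j\Big\rangle\Big|\le\zeta/p.\tag{D2}$$

Next, $Z-Z_j=(1-p)(e^{isy_j}-1)Z_j=is(1-p)y_jZ+\mathcal O(y_j^2)$. Multiplying by $y_j$ and summing gives, at each time,
$$yZ=\sum_jy_jZ_j+is(1-p)\,Z\sum_jy_j^2+\mathcal O(R^3/\sqrt N).\tag{D3}$$

Two replacements simplify (D3). First,
$$\sum_jy_j^2=\tfrac12|a|^2+\tfrac12\operatorname{Re}\sum_ja_j^2e^{-2iE_jt},$$
and by (B1) with $r=2$ the last term has norm at most $2R^2/\sqrt N$. Second,
$$|Z-e^{isy}|^2\le\mathbb E_J\,y_J^2\le p^2y^2+pR^2 .$$
Since $\|y\|\le4R$, this gives $\|Z-e^{isy}\|\le5R\sqrt p$.

Average (D3) over time, and use (D2) and both replacements. The function $\chi(s)=\langle e^{isy}\rangle$ then satisfies
$$\chi'(s)=-\tfrac12s|a|^2\chi(s)+\mathcal O\big(\zeta/p+R^3\sqrt p+R^3/\sqrt N\big),\qquad\chi(0)=1 .$$
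Integrating with the factor $e^{s^2|a|^2/4}$ bounds $|\chi(1)-e^{-|a|^2/4}|$ by the same error. Choose $p$ small, then $\zeta$ small, then $K$ large. ∎

## E. Proof of Theorem 2

Suppose that the theorem fails for some $d,k,\kappa_0,\varepsilon$. Then there is a sequence with $N\to\infty$ and $T/N\to\infty$ along which its conclusion fails with probability greater than $\varepsilon$.

Along this sequence, Lemma 10 holds with $B\to\infty$ and error tending to zero, provided these limits are taken slowly enough. We can therefore pick spectra that satisfy the conclusion of the lemma, together with $U,\phi,I$ that violate the conclusion of the theorem. We show that this is impossible.

*The amplitudes.* Write $\operatorname{avg}$ for a uniform average over outcomes, and set
$$F_z(t)=\sqrt{N_B}\,\tilde\Phi_z(t)=\sum_ja_{z,j}e^{-iE_jt},\qquad a_{z,j}=\sqrt{N_B}\,\langle u_j|\phi\rangle\,(\mathbb I_A\otimes\langle z|)|u_j\rangle .$$
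Let $\kappa_z=N\sum_j|a_{z,j}|^4$ and $\Sigma_{zz'}=\sum_ja_{z,j}a_{z',j}^\dagger=N_B\sigma_{zz'}$. Then
$$\operatorname{avg}_z\kappa_z\le\kappa_0,\qquad(\operatorname{tr}\Sigma_{zz})^2\le\kappa_z,\qquad\operatorname{avg}_{z,z'}\|\Sigma_{zz'}\|_2^2=\operatorname{tr}\sigma^2\le\kappa_0/N.\tag{E1}$$
The last inequality holds because the sum over $z$ in the definition of $\kappa$ is at least $1/N_B$. With $G_z\sim\mathcal{CN}(0,\Sigma_{zz})$, we have
$$\rho^{(k)}(\Phi(t))=\operatorname{avg}_zh(F_z(t)),\qquad\rho_{\rm GS}^{(k)}=\operatorname{avg}_z\mathbb Eh(G_z).$$

*Bounded test functions.* For a function $f$ on $\mathbb C^d$, put
$$D_f(t)=\operatorname{avg}_z\big[f(F_z(t))-\mathbb Ef(G_z)\big].$$
First take $f(F)=e^{i\operatorname{Re}\lambda^\dagger F}$, for which $\mathbb Ef(G_z)=e^{-\lambda^\dagger\Sigma_{zz}\lambda/4}$. Expand $\langle|D_f|^2\rangle_I$ as an average over pairs $(z,z')$.

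The time averages that occur are those of Lemma 10, with coefficient vectors
$$(\lambda^\dagger a_{z,j})_j,\qquad(-\lambda^\dagger a_{z',j})_j,\qquad\big(\lambda^\dagger(a_{z,j}-a_{z',j})\big)_j .$$
Each has $*$-norm at most $|\lambda|(\kappa_z^{1/4}+\kappa_{z'}^{1/4})$. By (E1), this is below $B$ for all but a vanishing fraction of pairs. The squared Euclidean norm of the third vector is
$$\lambda^\dagger(\Sigma_{zz}+\Sigma_{z'z'})\lambda-2\operatorname{Re}\lambda^\dagger\Sigma_{zz'}\lambda .$$
The Gaussian terms therefore cancel up to the cross covariance, and
$$\langle|D_f|^2\rangle_I\le o(1)+\tfrac12|\lambda|^2\operatorname{avg}_{z,z'}\|\Sigma_{zz'}\|_2\longrightarrow0 .$$

By Fourier inversion and dominated convergence, $\langle|D_f|\rangle_I\to0$ for every Schwartz function $f$. Uniform approximation extends this to continuous $f$ of compact support.

*Removing the cutoff.* Let $h_L$ be $h$ multiplied by a continuous, compactly supported function with values in $[0,1]$ that equals one for $|F|\le L$. Applying the previous step to each entry gives $\langle\|D_{h_L}\|_1\rangle_I\to0$.

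The remainders $\operatorname{avg}_z(h-h_L)(F_z)$ and $\operatorname{avg}_z\mathbb E(h-h_L)(G_z)$ are positive semidefinite. By (E1), the second has trace at most $\operatorname{avg}_z\mathbb E|G_z|^4/L^2\le2\kappa_0/L^2$. Both full moments have trace one, so the traces of the remainders differ by at most $\|D_{h_L}\|_1$. Hence
$$\big\|\rho^{(k)}(\Phi(t))-\rho^{(k)}_{\rm GS}\big\|_1\le2\|D_{h_L}(t)\|_1+4\kappa_0/L^2 .$$
Choose $L$ with $4\kappa_0/L^2<\varepsilon$. The time average is then eventually below $\varepsilon$, a contradiction. ∎

## F. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For a unit vector $e$, set
$$X_j=|\langle e|u_j\rangle\langle\phi|u_j\rangle|^2,\qquad S_e=N\langle e|\sigma|e\rangle=N\sum_jX_j,\qquad p_e=|\langle e|\phi\rangle|^2 .$$
Each of $\kappa$, $S_e$ and $S_e^2$ is a positive combination of terms $|Q(U)|^2$, with $Q$ homogeneous of degree at most four. Their expectations are therefore within a factor $1\pm\eta$ of the Haar values, which we now bound.

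For a uniform unit vector $u$ and any unit vectors $e_1,\dots,e_4$, Hölder's inequality gives $\mathbb E\prod_{i=1}^4|\langle e_i|u\rangle|^2\le24/N^4$. So under Haar, $\mathbb E\kappa\le24$ and $\mathbb EX_j^2\le24/N^4$. Also $\mathbb EX_j=(1+p_e)/(N(N+1))$.

For $l\ne j$, the vector $u_l$ is uniform in $u_j^\perp$ given $u_j$. The projections of $e$ and $\phi$ onto $u_j^\perp$ have squared overlap at most $2p_e+2X_j$. Thus
$$\mathbb E[X_l\mid u_j]\le\frac{1+2p_e+2X_j}{N(N-1)} .$$
It follows that, under Haar, $\mathbb ES_e\ge1-1/N$ and $\mathbb ES_e^2\le1+5p_e+\mathcal O(1/N)$. For the design, with $\eta\le1$, we obtain
$$\mathbb E\kappa\le48,\qquad\mathbb E(S_e-1)^2=\mathcal O(p_e+\eta+1/N).$$

By polarization, each entry of $N\sigma_{zz}-\mathbb I$ is a combination, with bounded coefficients, of at most four quantities $S_{\xi\otimes z}-1$. The unit vectors $\xi$ do not depend on $z$, and $\sum_zp_{\xi\otimes z}\le1$. So (A1) gives
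$$\mathbb E\big\|\rho^{(k)}_{\rm GS}-\rho^{(k)}_{\rm Haar}\big\|_1=\mathcal O\Big(k\sqrt{d(\eta+1/N_B)}\Big)\longrightarrow0 .$$

Theorem 2 holds simultaneously for all eigenbases, so it applies however $U$ depends on $E$. Since $\delta_k\le2$ and $\Pr[\kappa>\kappa_0]\le48/\kappa_0$,
$$\limsup\ \mathbb E\sup_{|I|=T}\langle\delta_k(\Phi(t))\rangle_I\le3\varepsilon+96/\kappa_0 .$$
Let $\varepsilon\to0$ and $\kappa_0\to\infty$. ∎

*Proof of Theorem 4.* Let $Y$ count the strings $s=(s_A,s_B)$ with $s_A\ne0$ for which $U^\dagger Z^sU$ is diagonal.

Up to signs, the Clifford group acts transitively on non-identity Pauli operators, and on ordered pairs of distinct commuting ones. A given $s$ is therefore counted with probability $\frac{N-1}{N^2-1}=\frac1{N+1}$. Two distinct strings are both counted with probability
$$\frac{(N-1)(N-2)}{(N^2-1)(N^2/2-2)}=\frac2{(N+1)(N+2)} .$$
Thus $\mu=\mathbb EY=(N-N_B)/(N+1)\ge2/5$, and $\mathbb EY^2\le\mu+2\mu^2$. By Cauchy–Schwarz,
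$$\Pr[Y>0]\ge\frac{\mu}{1+2\mu}\ge\frac29 .$$

If $s$ is counted, then $Z^s$ commutes with $H$ for every spectrum, and it fixes $|0\cdots0\rangle$. So $Z^s\Phi(t)=\Phi(t)$, and every projected state is an eigenvector of $Z^{s_A}$. The observable $Z^{s_A}\otimes Z^{s_A}$ then has expectation $1$ in $\rho^{(2)}(\Phi(t))$, and expectation $1/(d+1)$ in $\rho^{(2)}_{\rm Haar}$. Hence $\delta_2(\Phi(t))\ge d/(d+1)\ge2/3$. ∎
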